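# Mastering multi-player games with private payoffs: a dichotomy for minimax-type guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A master plays on behalf of $n$ members, each of whom has at most $m$ strategies and knows only her own payoffs. Azar, Feige, Feldman and Tennenholtz showed that a master who knows all payoffs can guarantee every member her product minimax value. We ask what he can guarantee after little communication. A member has one minimax value for each partition of her opponents into independent coalitions. For every fixed $n\ge3$ and bounded payoffs, we classify all guarantees that are monotone, positively homogeneous functions of these values.

A *bracket* is a binary tree whose leaves are the members. For each member, it partitions the others into the subtrees that she would meet in a knockout tournament. If a guarantee is always dominated by the values of some lottery over brackets, the master attains it within $\epsilon$ using $\mathrm{poly}(\log m,1/\epsilon)$ bits. Otherwise, for some constant $\epsilon>0$, every randomized protocol needs $m^{\Omega(1)}$ bits. For example, the minimax value against unknown disjoint coalitions of at most $k$ members is cheap to guarantee if and only if $k\ge n/2$.

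**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence—*Multiagent Systems*

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Mediators, minimax, collusion, communication complexity

## 1. INTRODUCTION

An agent who acts for several firms in one market must promise each firm something before it hands over its decisions. But each firm alone knows its profits, and it cannot list them for every contingency. What the agent can promise therefore depends on how much he has to ask.

Azar, Feige, Feldman and Tennenholtz [3] model such an agent as a *master* $M$. He controls players $P_1,\dots,P_n$, whom we call *members*, and faces an *independent* player $P_0$ whose behavior is arbitrary. Payoffs are not transferable. They prove that $M$ can guarantee all members at once their *product minimax* values, that is, their best-response payoffs against the worst independent play of the others. Their algorithm reads the entire payoff tables. At the other extreme, a member can secure her ordinary minimax value, against fully correlated opponents, with no help at all.

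Many natural guarantees lie between these two. A member may be promised her value against two specified rival alliances. She may be promised her value against any alliances of at most $k$ firms, or an average of such values. Which of these promises can $M$ keep when payoffs are private and communication is limited?

Our algorithmic result is based on knockout brackets. Place the members at the leaves of a binary tree. On her way to the root, a member meets a sequence of disjoint subtrees. We show that $M$ can guarantee every member, up to $\epsilon$, her minimax value against opponents who correlate only within these subtrees. For bounded payoffs this takes $(n\log m/\epsilon)^{O(\log n)}$ bits. The master can also draw the bracket by lottery.

Our main result is that, for guarantees based on these values, nothing better is possible. Fix $n\ge3$, lower bounds on the members' values against all partitions, and a target vector that no lottery over brackets reaches under these bounds. Then reaching the target requires $m^{\Omega(1)}$ bits, in games that satisfy the bounds and have payoffs bounded by a constant. This holds even when the theorem of [3] ensures that the target is feasible.

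Together, the two results classify every guarantee that is a monotone, positively homogeneous function of a member's values. The classification gives sharp thresholds. For fixed $n\ge3$, polylogarithmic communication suffices, at every constant accuracy, for the value against:

1. disjoint coalitions of at most $k$ members, if and only if $k\ge n/2$;
2. disjoint coalitions from a downward closed family, if and only if two sets of the family cover all members;
3. any division of the other members into at least $t$ coalitions, if and only if $t\le\log_2 n$.

**Related work.** The existence theorem of [3] is our starting point. Borgs et al. [6] showed that product minimax values are NP-hard to compute. That obstacle plays no role here, since we do not limit local computation. For the same reason, we do not address the running-time question left open in [3].

Communication complexity was brought to equilibrium problems in [8, 12]. Polynomial lower bounds for approximate Nash equilibria are due to Babichenko and Rubinstein [4] and Göös and Rubinstein [11]. These bounds do not imply ours. When $P_0$ has a single strategy, every Nash equilibrium gives the members their product minimax values, whereas a master may correlate and has no incentive constraints. Correlated equilibria with coupled constraints are PPAD-hard [5], but they too involve incentive constraints. To our knowledge, neither the bracket guarantees nor their optimality has appeared before.

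Our protocol nests the multiplicative weights method for zero-sum games [9]. The lower bound draws its hardness from [10, 11, 17]. It uses the embedding of paths into Lipschitz maps [13, 16], sparse sampling [15], and the device from [4] of writing local pieces of the input into strategies. The new ingredients are a combinatorial obstruction to brackets, and a side game that turns any such obstruction into a fixed point. One step of the side game is in the spirit of Aumann's agreement theorem [2].

## 2. SOME SAFETY NOTIONS

Player $P_i$ has a strategy set $A_i$ of size at most $m$, where $m\ge2$. For a set $S$ of players, $A_S=\prod_{i\in S}A_i$. Member $i\in[n]$ has a payoff function $u_i$, extended to distributions by expectation. A strategy of $M$ is a distribution on $A_{[n]}$.

- **Partition value.** Let $\Pi$ be a partition of $\{0,\dots,n\}\setminus\{i\}$. A distribution $\nu$ on the strategies of these players is a *$\Pi$-product* if the blocks of $\Pi$ are mutually independent under $\nu$. Define
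$$v_i(\Pi)=\min_{\nu\text{ a }\Pi\text{-product}}\ \max_{a_i}\ u_i(a_i,\nu).$$
One block gives the minimax value. Singleton blocks give the product minimax value.

- **Table.** A *table* for $i$ is a real function $V_i$ on these partitions such that $V_i(\Pi')\ge V_i(\Pi)$ whenever $\Pi'$ refines $\Pi$. In every game, $v_i$ is a table.

- **Safety notion.** A *safety notion* $\phi$ assigns to each member $i$ and each table $V_i$ a number $\phi_i(V_i)$. We require that $\phi_i$ be nondecreasing in the table, and that $\phi_i(cV_i)=c\,\phi_i(V_i)$ for $c>0$. Minima, maxima, quantiles and weighted averages of partition values all qualify. Different members may use different functions.

- **Bracket.** A *bracket* $T$ is a rooted tree with leaf set $[n]$ in which every internal node has two children. We identify a node with the set of leaves below it. The partition $\Pi_i^T$ consists of $\{0\}$ and the siblings of the non-root nodes on the path from $i$ to the root.

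**Example.** Every member names a number in $[m]$. Member $i$ gets $0$ if all other members name the same number and it differs from hers. Otherwise she gets $1$. If the other members form one block, her value is $1/m$.

If they form $t\ge2$ blocks, her value is $1-2^{-t}$. Indeed, let $q_a^t$ be the probability that they all name $a$. The AM-GM inequality gives $\sum_a q_a\le1$. If $q\le1/2$ is the second largest $q_a$, her best response loses with probability at most $q^{t-1}(1-q)\le2^{-t}$. Equality holds when every block tosses a fair coin between the same two numbers. Thus, for $n=2^t$, a balanced bracket raises her value from $1/m$ to $1-1/n$.

**DEFINITION 1.** *For tables $V=(V_1,\dots,V_n)$, the* bracket region *$\mathcal B(V)$ is the set of $w\in\mathbb R^n$ for which some distribution over brackets satisfies*
$$w_i\le \mathbf E_T\big[V_i(\Pi_i^T)\big]\qquad\text{for all } i\in[n].$$
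*A safety notion $\phi$ is* bracket-dominated *if $(\phi_1(V_1),\dots,\phi_n(V_n))\in\mathcal B(V)$ for all tables $V$.*

### 2.1 Communication complexity of safety notions

The strategy sets are public, and member $i$ knows only $u_i$. In a *protocol*, the members write bits on a common blackboard and may use public coins. The master then chooses a strategy $\mu$ as a function of the blackboard and the coins. The *cost* is the largest number of bits written.

The protocol *guarantees* $w$ in a game if $\mathbf E[u_i(a_0,\mu)]\ge w_i$ for all $i\in[n]$ and $a_0\in A_0$, where the expectation is over the coins. It is *$(\phi,\epsilon)$-safe* if it guarantees $(\phi_i(v_i)-\epsilon)_{i\in[n]}$ in every game with payoffs in $[-1,1]$.

## 3. SAFETY GUARANTEES WITH PRIVATE PAYOFFS

**THEOREM 2.** *Fix $n\ge3$ and a safety notion $\phi$.*

1. *If $\phi$ is bracket-dominated, then for every $\epsilon\in(0,1)$ there is a deterministic $(\phi,\epsilon)$-safe protocol of cost polynomial in $\log m$ and $1/\epsilon$.*
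2. *Otherwise there are $\epsilon,c>0$ such that, for all large $m$, every randomized $(\phi,\epsilon)$-safe protocol has cost at least $m^c$.*

We derive this from two statements that do not refer to $\phi$.

### 3.1 Algorithmic results

**THEOREM 3.** *Let $n\ge2$ and $\epsilon\in(0,1)$, and let $T$ be a bracket. There is a deterministic protocol of cost $(n\log m/\epsilon)^{O(\log n)}$ that guarantees $(v_i(\Pi_i^T)-\epsilon)_{i\in[n]}$ in every game with payoffs in $[-1,1]$.*

PROOF. Write $b_i=v_i(\Pi_i^T)$ and $\ell(S)=\lfloor\log_2|S|\rfloor$. Set
$$\eta=\frac{\epsilon}{\ell([n])+1},\qquad R=\left\lceil \frac{2n\ln m}{\eta^2}\right\rceil .$$
We use the following property of multiplicative weights [7, Theorem 2.2]. Given at most $m^n$ options and any sequence of $R$ loss vectors with entries in $[-1,1]$, it chooses each distribution over the options from the earlier losses alone, and its average loss exceeds that of the best option by at most $\eta$.

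We define two procedures for a node $S$ of $T$.

*Serve$(S)$.* Each $i\in S$ privately holds a *belief* about every block $B$ of $\Pi_i^T$ outside $S$. A belief is a distribution on $A_B$, and different members may hold different beliefs. The procedure outputs a publicly known distribution on $A_S$. Against the product of her beliefs, it will give each $i\in S$ at least $b_i-\eta\ell(S)$.

*Shield$(S,B)$.* Here $B$ is the sibling of $S$, or $\{0\}$ if $S$ is the root. Beliefs are given for the outside blocks other than $B$. Let $\tilde u_i$ be $u_i$ averaged over these beliefs. For $t=1,\dots,R$, each $i\in S$ chooses a belief $\nu_i^t$ on $A_B$ by multiplicative weights. The members then run Serve$(S)$ and obtain $\mu^t$. Member $i$ uses $a_B\mapsto\tilde u_i(\mu^t,a_B)$ as her loss vector. The output is the average $\bar\mu$ of the $\mu^t$. If Serve$(S)$ meets its specification, then for all $i\in S$ and $a_B\in A_B$,
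$$\tilde u_i(\bar\mu,a_B)\ \ge\ \frac1R\sum_t\tilde u_i(\mu^t,\nu_i^t)-\eta\ \ge\ b_i-\eta(\ell(S)+1).\tag{1}$$

We implement Serve by induction. If $S=\{i\}$, the beliefs of $i$ form a $\Pi_i^T$-product. She announces a best response, which gives her at least $b_i$.

Otherwise let $S$ have children $S_1,S_2$ with $|S_1|\le|S_2|$, so that $\ell(S_1)+1\le\ell(S)$. Run Shield$(S_1,S_2)$ to obtain $\mu_1$. Then run Serve$(S_2)$, with $\mu_1$ as every member's belief about $S_1$, to obtain $\mu_2$. Output $\mu_1\times\mu_2$. The specification holds for members of $S_1$ by (1), and for members of $S_2$ by induction.

The protocol is Shield$([n],\{0\})$, and (1) gives the guarantee. Only the best responses at the leaves are communicated. Their number $c(S)$ in Serve$(S)$ satisfies $c(S)\le Rc(S_1)+c(S_2)$, so $c(S)\le|S|R^{\ell(S)}$. The total cost is at most $nR^{\ell([n])+1}\lceil\log_2m\rceil$. $\square$

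### 3.2 Impossibility results

**THEOREM 4.** *Fix $n\ge3$, tables $V$, and a vector $w\notin\mathcal B(V)$. There are $C,c>0$ such that the following holds for all large $m$. Consider the games with payoffs in $[-C,C]$ in which $v_i(\Pi)\ge V_i(\Pi)$ for all $i$ and $\Pi$. Every randomized protocol that guarantees $w$ in all these games has cost at least $m^c$. This holds even if $P_0$ has a single strategy.*

PROOF OF THEOREM 2. Suppose that $\phi$ is bracket-dominated. Each member announces her table $v_i$, rounded up to multiples of $\epsilon/2$. The result $V_i$ is again a table. The master chooses a distribution over brackets such that, for all $i$,
$$\phi_i(v_i)\le\phi_i(V_i)\le\mathbf E_T[V_i(\Pi_i^T)]\le\mathbf E_T[v_i(\Pi_i^T)]+\epsilon/2 .$$
He applies Theorem 3 with error $\epsilon/2$ to each bracket and mixes the outputs. The numbers of brackets and partitions depend only on $n$.

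Suppose instead that $(\phi_i(V_i))_i\notin\mathcal B(V)$ for some $V$. The region is closed, so $w=(\phi_i(V_i)-\epsilon')_i$ lies outside it for some $\epsilon'>0$. Divide the payoffs of the games in Theorem 4 by $C$. By monotonicity and homogeneity, a $(\phi,\epsilon'/C)$-safe protocol guarantees $w/C$ in the scaled games. Hence it guarantees $w$ in the original ones. $\square$

The rest of this section proves Theorem 4. We first explain the idea informally in the smallest case.

### 3.3 Three members

Let three members choose points $x_0,x_1,x_2$ in a convex set. Let $F$ map this set to itself, and put $y=F(x_2)$. The first two members are asked to forecast $y$, and are paid
$$-\langle x_0-y,\ x_0-x_1\rangle\qquad\text{and}\qquad-\langle x_1-y,\ x_1-x_0\rangle .$$
Against independent opponents, each breaks even by choosing $\mathbf E[y]$. The two payoffs sum to $-\|x_0-x_1\|^2$. So a master who lets both break even must make them agree.

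Against independent opponents, the third member can match $x_0$ as well as the second does, by copying the distribution of $x_1$. If she too is promised this, then $x_2=x_0$. A correct forecast of $y$ is now a fixed point of $F$.

In general, each member will declare the partition on which she relies, and will be paid its table value. The master may correlate these declarations, so a member cannot know whether the others' declarations complete a configuration like the one above. We first identify the relevant configurations, and then build a game that works whenever one of them occurs.

### 3.4 Obstructions to brackets

A *pattern* is a choice of one partition $\Pi_i$ for each member. We say that $i$ *separates* $j$ from $l$ if they lie in different blocks of $\Pi_i$. Let $\mathcal J$ be the set of sequences $J=(j_0,\dots,j_k)$ of distinct members with $k\ge2$. Such a sequence is an *obstruction* if the following conditions hold:

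- $(O_0)$: $j_0$ separates $j_1$ from $j_k$.
- $(O_1)$: $j_1$ separates $j_k$ from $j_0$.
- $(O_t)$, for $2\le t\le k$: $j_t$ separates $j_{t-1}$ from $j_0$.

Condition $(O_t)$ depends only on the partition of $j_t$. The next proof builds a tree from the top down, as in [1].

**LEMMA 5.** *If a pattern has no obstruction, then there is a bracket $T$ such that $\Pi_i^T$ refines $\Pi_i$ for every $i$.*

PROOF. We show that every $S\subseteq[n]$ with $|S|\ge2$ splits into two nonempty sides, such that no member of either side separates two members of the other. Splitting recursively then gives $T$.

Call a nonempty $U\subsetneq S$ *closed* if no member of $U$ separates two members of $S\setminus U$. Every subset of size $|S|-1$ is closed. Let $U$ be a minimal closed set, and fix $o\in S\setminus U$. It suffices to show that $o$ does not separate two members of $U$.

Form a digraph on $U$, with an arc $i\to l$ if $i$ separates $l$ from $o$. Let $U'$ be a strong component with no outgoing arcs. For $i\in U'$, the block of $\Pi_i$ that contains $o$ also contains $U\setminus U'$ and $S\setminus U$. Thus $U'$ is closed. By minimality $U'=U$, so the digraph is strongly connected.

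If $o$ separated two members of $U$, she would separate the ends of some arc $i\to l$. Take a shortest path $l=j_k\to j_{k-1}\to\dots\to j_1=i$. With $j_0=o$, this is an obstruction. $\square$

### 3.5 A side game

Let $\Delta$ be a probability simplex of any dimension, with the Euclidean norm. Its diameter is at most $\sqrt2$. Let $\Delta_r$ be the set of averages of $r$ vertices of $\Delta$, with repetitions allowed. For any $p\in\Delta$, the average $x$ of $r$ independent vertices drawn according to $p$ satisfies
$$\mathbf E[x]=p,\qquad \mathbf E\|x-p\|^2\le1/r.\tag{2}$$

Fix $J=(j_0,\dots,j_k)\in\mathcal J$ and $\delta\in(0,1)$. Set
$$K_t=25\,\delta^{\,t-k}\quad(1\le t\le k),\qquad K=(K_1+1)/\delta,$$
and let $r\ge2K/\delta$.

In the *side game* for $J$, each member declares a partition. Let $s_t\in\{0,1\}$ indicate whether the declaration of $j_t$ satisfies $(O_t)$. Member $j_t$ also chooses a point $x_t\in\Delta_r$. If $t\ge2$, she chooses a *flag* $f_t\in\{0,1\}$ with $f_t\le s_t$. We put $f_1=s_1$. A raised flag is a claim to know $x_0$, and the error of this claim is
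$$e_t=s_0f_t\|x_t-x_0\|^2\qquad(1\le t\le k).$$

The payoffs involve two further points $y,y'\in\Delta$, intended to be $F(x_k)$ and $F(x_0)$. With $\omega=f_k+\delta$, member $j_t$ receives $h_t$, where
$$
\begin{aligned}
h_0&=-s_0s_1\,\omega\,\big\langle x_0-y,\ K(x_0-x_1)\big\rangle,\\
h_1&=-s_0s_1\,\omega\,\big\langle x_1-y,\ K(x_1-x_0)+x_0-y'\big\rangle,\\
h_t&=K_{t-1}e_{t-1}-K_te_t-(s_t-f_t)f_{t-1}\qquad(2\le t\le k).
\end{aligned}
$$
These payoffs are bounded in terms of $k$ and $\delta$ alone. We allow the side game to be part of a larger game, in which strategies have further components.

**LEMMA 6.**

*(a) Let $y$ be any $\Delta$-valued function of the strategy of $j_k$, and $y'$ any such function of the strategy of $j_0$. Suppose that the opponents of $j_t$ play a $\Pi$-product and she declares $\Pi$. Then she can choose the rest of her move, independently of their realized strategies, so that $\mathbf E[h_t]\ge-\delta$.*

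*(b) Let $F:\Delta\to\Delta$ be $5$-Lipschitz, $y=F(x_k)$ and $y'=F(x_0)$. Let $\sigma=s_0s_1\cdots s_k$. Then at every pure profile,*
$$\sum_{t=0}^kh_t\ \le\ 2\delta-\frac\sigma2\,\|F(x_0)-x_0\|^2 .$$

PROOF. (a) If $s_t=0$, then $h_t\ge0$ for every move. So assume $s_t=1$.

Let $t\in\{0,1\}$. By $(O_t)$, the strategies of $j_k$ and $j_{1-t}$ are independent. Put $p=\mathbf E[\omega y]/\mathbf E[\omega]\in\Delta$, and draw $x_t$ as in (2). In both cases,
$$h_t=-s_{1-t}\,\big\langle\omega(x_t-y),\ Kx_t+\zeta\big\rangle,$$
where $s_{1-t}$ and $\zeta$ depend only on the strategy of $j_{1-t}$. Averaging over the strategy of $j_k$ replaces $\omega(x_t-y)$ by $\mathbf E[\omega](x_t-p)$. Since $x_t-p$ has mean zero and is independent of $(s_{1-t},\zeta)$,
$$\mathbf E[h_t]=-K\,\mathbf E[\omega]\,\mathbf E[s_{1-t}]\,\mathbf E\|x_t-p\|^2\ \ge\ -2K/r\ \ge\ -\delta .$$

Now let $t\ge2$, and put $q=\Pr[f_{t-1}=1]$. If $q<\delta$, she sets $f_t=0$ and gets at least $-q$ in expectation. If $q\ge\delta$, she sets $f_t=1$ and draws $x_t$ from the distribution of $x_{t-1}$ conditioned on $f_{t-1}=1$. By $(O_t)$, the strategies of $j_{t-1}$ and $j_0$ are independent, so $\mathbf E[e_{t-1}]=q\,\mathbf E[e_t]$. As $K_{t-1}=K_t/\delta$, we get $\mathbf E[h_t]\ge0$.

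(b) Put $d=x_0-F(x_0)$. Then
$$h_0+h_1=-s_0s_1(f_k+\delta)\Big(K\|x_1-x_0\|^2+\langle x_1-y,d\rangle\Big).$$
We have $x_1-y=d+\xi$, where $\xi=(x_1-x_0)+(F(x_0)-F(x_k))$. Hence
$$\langle x_1-y,d\rangle\ \ge\ \tfrac12\|d\|^2-\tfrac12\|\xi\|^2\ \ge\ \tfrac12\|d\|^2-\|x_1-x_0\|^2-25\|x_k-x_0\|^2 .$$
Use this bound where the inner product is multiplied by $f_k$, and the bound $\langle x_1-y,d\rangle\ge-2$ where it is multiplied by $\delta$. This gives
$$
\begin{aligned}
h_0+h_1&\le-K\delta e_1+e_1+25e_k+2\delta-\tfrac12\sigma f_k\|d\|^2\\
&=-K_1e_1+K_ke_k+2\delta-\tfrac12\sigma f_k\|d\|^2 .
\end{aligned}
$$

Every term $(s_t-f_t)f_{t-1}$ is nonnegative. If $\sigma=1$ and $f_k=0$, then $f_1=1$, and the term equals $1$ at the first $t$ with $f_t=0$. The other terms of $h_2,\dots,h_k$ telescope, so
$$\sum_{t=2}^kh_t\le K_1e_1-K_ke_k-\sigma(1-f_k).$$
Add the two bounds and use $\frac12\|d\|^2\le1$. $\square$

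### 3.6 A hard fixed point problem

Let $H=([N],E)$ be a digraph. A vector $z\in\{0,1\}^E$ specifies which edges are *present*. In the resulting subgraph, call vertex $1$ *unbalanced* if its out-degree minus its in-degree is not $1$. Call any other vertex unbalanced if this difference is not $0$.

**PROPOSITION 7** ([10, 11, 17]). *Fix $n\ge3$. There are a finite set $\Sigma$, a function $\psi:\Sigma^n\to\{0,1\}$, and bounded-degree digraphs $H=([N],E)$ for large $N$, with the following property. Let $\alpha^1,\dots,\alpha^n\in\Sigma^E$ and $z_e=\psi(\alpha^1_e,\dots,\alpha^n_e)$. Suppose that party $i$ sees every $\alpha^l$ with $l\ne i$. Then finding an unbalanced vertex with probability at least $3/4$ requires $\sqrt N/\mathrm{polylog}\,N$ bits of blackboard communication.*

This combines three published results.

- By [11, Lemma 3], there are bounded-degree digraphs for which the following problem has critical block sensitivity $b\ge N/\mathrm{polylog}\,N$: find a vertex whose in- and out-degrees differ from $(0,1)$, for vertex $1$, or from $(1,1)$, for any other vertex. Every unbalanced vertex is a solution.
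- By [10, Theorem 2], there is a $\psi$, depending only on $n$, such that the composed problem is at least as hard, up to constants, as $n$-party unique disjointness on $b$ elements.
- By [17], the latter needs $\Omega(\sqrt b/(2^nn))$ bits in this number-on-the-forehead model.

We turn this into a fixed point problem. Embeddings of this kind go back to [13, 16]. We need one on the simplex, and give a direct proof.

**LEMMA 8.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For every bounded-degree $H$ there are a simplex $\Delta$ with $O(N)$ vertices, maps $F_z:\Delta\to\Delta$ for $z\in\{0,1\}^E$, and sets $E(x)\subseteq E$ of size $O(|\mathrm{supp}\,x|)$ that do not depend on $z$, such that:*

1. *$F_z$ is $5$-Lipschitz;*
2. *$F_z(x)$ is determined by $x$ and the bits of $z$ on $E(x)$;*
3. *if $\|F_z(x)-x\|\le\kappa$, then $E(x)$ contains all edges of $H$ at some unbalanced vertex.*

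PROOF. *Construction.* Represent each edge of $H$ by a directed chain of four *nodes*. Add an extra edge into vertex $1$, which is always present and is represented by a single node $\circ$. A node is *live* if its edge is present. Fix an order of the edges. At each vertex, link the last node of the $j$-th present incoming edge to the first node of the $j$-th present outgoing edge, whenever both exist.

The live nodes form disjoint paths and cycles, and every cycle has length at least four. Call a live node an *end* if it has no successor, or if it has no predecessor and is not $\circ$. The edge of an end is incident to an unbalanced vertex.

The coordinates of $\Delta$ are the nodes and one more symbol $*$. For a live node $a$, let $a^-$ and $a^+$ be its predecessor and successor. We set $\circ^-=*$, and give missing neighbors mass $0$. For $x\in\Delta$, let $\theta=(1-20x_*)/2000$, so that $|\theta|<0.01$. Define the vector $g=g(x)$ by
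$$g_*=0.9,\qquad g_a=x_a+(1+\theta)x_{a^-}+(1-\theta)x_{a^+}\quad\text{for live }a,$$
and $g_a=0$ for other nodes. Let $F_z(x)$ be the Euclidean projection of $x+g(x)$ onto $\Delta$. Let $E(x)$ consist of the edges that meet vertex $1$ or share a vertex with the edge of a node in $\mathrm{supp}\,x$.

*Properties 1 and 2.* The three terms of $g_a$ come from partial permutation matrices, and $\theta$ is $0.01$-Lipschitz. So $g$ is $3.02$-Lipschitz and $\|g\|\le4$. Projection does not increase distances, which gives property 1. The bits on $E(x)$ determine which nodes of the support are live and what their neighbors are. This gives property 2.

*Property 3.* Put $\tau=10^{-5}$ and $\kappa=\tau^2/6$. Suppose that $y=F_z(x)$ satisfies $\|y-x\|\le\kappa$. For every $p\in\Delta$, the projection inequality $\langle x+g-y,p-y\rangle\le0$ gives
$$\langle g,p-x\rangle\le\langle y-x,p-y\rangle+\langle g,y-x\rangle\le6\kappa=\tau^2 .$$
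Let $\bar g\ge0.9$ be the largest coordinate of $g$. Call a coordinate *good* if its $g$-value is at least $\bar g-\tau$. Taking $p$ to be a maximizing vertex shows that the coordinates that are not good have total mass at most $\tau$. Every good node $a$ is live and satisfies
$$x_{a^-}+x_a+x_{a^+}\ge0.88.\tag{3}$$

If $*$ is good, then some node other than $\circ$ is good. Otherwise $x_*+x_\circ\ge1-\tau$, and so $g_\circ>0.98$, although $\bar g\le0.9+\tau$. If $*$ is not good, then $x_*\le\tau$ and some node is good. In both cases, (3) yields a live node $c$ with $x_c>1/4$. By (3) again, all good nodes lie in $\{c^-,c,c^+\}$. In particular, they contain no cycle. We show that one of them is an end.

*Case 1: $*$ is not good.* Then $\theta\ge1/4000$. Choose a good node $a$ for which $a^-$ is missing or not good, so that $x_{a^-}\le\tau$. If $a$ had a successor $b$, then
$$g_b-g_a\ge\theta(x_a+x_b)-2\tau\ge0.87/4000-2\tau>\tau .$$
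This is impossible since $a$ is good. So $a$ is an end.

*Case 2: $*$ is good.* Then $0.9+\tau\ge g_c\ge1-x_*-\tau-0.01$. Hence $x_*\ge0.08$ and $\theta\le-1/4000$. Start at a good node other than $\circ$, and follow successors as long as they are good. We reach a good node $b\ne\circ$ with $x_{b^+}\le\tau$. If $b$ had a predecessor $a$, then
$$g_a-g_b\ge-\theta(x_a+x_b)-2\tau>\tau ,$$
which is again impossible. So $b$ is an end.

The end that we found is equal or adjacent to $c$. A node adjacent to an end lies in the same chain. Thus the edge of $c$ is incident to an unbalanced vertex, and $c\in\mathrm{supp}\,x$. $\square$

### 3.7 Proof of the lower bound for arbitrary tables

PROOF OF THEOREM 4. *Constants.* The region $\mathcal B(V)$ is closed, convex and downward closed. So a nonnegative vector $\lambda$ strictly separates $w$ from it. There are finitely many brackets, so after perturbing and scaling $\lambda$ we may assume that all $\lambda_i>0$ and
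$$\sum_i\lambda_iw_i\ge\beta+1,\qquad\text{where }\ \beta=\max_T\sum_i\lambda_iV_i(\Pi_i^T).$$
Choose $\Lambda\ge1$ such that $\sum_i\lambda_iV_i(\Pi_i)\le\beta+\Lambda$ for every pattern. Set
$$\rho=\frac{2\Lambda}{\kappa^2},\qquad\delta=\frac1{2\rho(n+2)|\mathcal J|}.$$
Take $r$ large enough for the side games of all $J\in\mathcal J$. None of these constants depends on $N$.

*The game.* Take an input $\alpha^1,\dots,\alpha^n$ of Proposition 7, and let $F=F_z$ be the map of Lemma 8. Player $P_0$ has one strategy. A strategy of member $i$ consists of:

- one declared partition $\Pi_i$, used in all side games;
- a point of $\Delta_r$, and a flag where required, for every $J\in\mathcal J$ that contains $i$;
- for each of these points $x$, a *label* that lists claimed values of $\alpha_e^l$ for all $e\in E(x)$ and $l\ne i$.

The strategy sets do not depend on the input. Labels have constant length and $|\Delta_r|=N^{O(1)}$, so each member has $N^{O(1)}$ strategies. A member *lies* if one of her labels contains a false value.

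The payoff of member $i$ in a side game involves $F$ only at points chosen by other members. At such a point $x$, she computes $z$ on $E(x)$ from the true $\alpha^l$ for $l\ne i$ and from the values of $\alpha^i$ claimed in the label of $x$. She evaluates the map of Lemma 8 with these bits. The result lies in $\Delta$. For a fixed input it depends only on the strategy of the member who chose $x$, and it equals $F(x)$ if that member does not lie.

Let $h_i^J$ be the payoff of $i$ in the side game for $J$, with $y$ and $y'$ computed in this way. Define
$$u_i=V_i(\Pi_i)+\frac1{\lambda_i}\Big(\rho\sum_{J\ni i}(h_i^J+\delta)-\Gamma\cdot\mathbf 1[i\text{ lies}]\Big),$$
and let $W=\sum_i\lambda_iu_i$. The side payoffs are bounded, so we can choose a constant $\Gamma$ such that $W\le\beta$ whenever somebody lies. All payoffs are then bounded by a constant $C$. Party $i$ of Proposition 7 knows the entire function $u_i$.

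*The partition values.* Suppose that the opponents of $i$ play a $\Pi$-product. She declares $\Pi$, plays each side game as in Lemma 6(a), and uses true labels. Her expected payoff is at least $V_i(\Pi)$, and some pure strategy does at least as well. Hence $v_i(\Pi)\ge V_i(\Pi)$, and the game belongs to the class in the theorem.

*The weighted sum of payoffs.* Call a pure profile *revealing* if it contains a point $x$ with $\|F(x)-x\|\le\kappa$. If nobody lies, Lemma 6(b) gives
$$W\le\sum_i\lambda_iV_i(\Pi_i)+\frac12-\frac{\Lambda}{\kappa^2}\sum_{J\text{ an obstruction}}\|F(x_0^J)-x_0^J\|^2 ,\tag{4}$$
where $x_0^J$ is the point $x_0$ of the side game for $J$. So $W\le\beta+\Lambda+\frac12$ at every profile.

We claim that $W\le\beta+\frac12$ at every profile that is not revealing. We may assume that nobody lies. If the declared pattern has an obstruction, the last term of (4) subtracts at least $\Lambda$. If it has none, Lemma 5 gives a bracket $T$ with $V_i(\Pi_i)\le V_i(\Pi_i^T)$ for all $i$, so the first term of (4) is at most $\beta$. This proves the claim.

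*The reduction.* The parties simulate a protocol that guarantees $w$, and use public coins to draw a profile from the master's strategy. Since $\mathbf E[W]\ge\beta+1$, the profile is revealing with probability at least $1/(2\Lambda)$.

For every point $x$ in the profile, parties 1 and 2 announce the symbols that they see on $E(x)$. This takes $O(1)$ bits and determines $z$ on $E(x)$. If the profile is revealing, Lemma 8 shows that the parties can now identify an unbalanced vertex. With $\lceil4\Lambda\rceil$ independent repetitions, they succeed with probability at least $1-e^{-2}>3/4$.

By Proposition 7, the protocol has cost at least $N^{1/3}$ for large $N$. Given a large $m$, we can take $N=m^{\Omega(1)}$ so that every member has at most $m$ strategies. $\square$

## 4. SAFETY GUARANTEES AGAINST UNKNOWN COALITIONS

Fix $n\ge3$. Call a safety notion *easy* if it falls under part 1 of Theorem 2, and *hard* otherwise.

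### 4.1 Worst-case coalition structures

Suppose that member $i$ fears a nonempty family $\mathcal P_i$ of partitions. She asks for $\phi_i(v_i)=\min_{\Pi\in\mathcal P_i}v_i(\Pi)$.

**PROPOSITION 9.** *This notion is easy if and only if there is a single bracket $T$ such that, for every $i$, the partition $\Pi_i^T$ refines some partition in $\mathcal P_i$.*

PROOF. Such a bracket dominates $\phi$ for all tables. Conversely, let $V_i(\Pi)=1$ if $\Pi$ refines a partition in $\mathcal P_i$, and $V_i(\Pi)=0$ otherwise. These are tables, and $\phi_i(V_i)=1$. Every bracket in the support of a dominating lottery must have $V_i(\Pi_i^T)=1$ for all $i$. $\square$

In the following statement, $\{0\}$ is a separate block of every feared partition.

**COROLLARY 10.**

1. *Let $\mathcal H$ be a downward closed family of subsets of $[n]$ that contains all singletons. Suppose that each member fears all partitions of the other members into sets of $\mathcal H$. This notion is easy if and only if $[n]$ is the union of two sets of $\mathcal H$. In particular, for coalitions of size at most $k$, it is easy if and only if $k\ge n/2$.*
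2. *Let $1\le t\le n-1$, and suppose that each member fears all partitions of the other members into at least $t$ blocks. This notion is easy if and only if $2^t\le n$.*

PROOF. (1) Each child of the root of a bracket is a block for the members of the other child. So in a bracket as in Proposition 9, both children lie in $\mathcal H$. Conversely, if two sets of $\mathcal H$ cover $[n]$, then $[n]$ splits into two nonempty sets of $\mathcal H$. Any bracket with this split at the root will do.

(2) We need a bracket in which every leaf has depth at least $t$. Such a tree has at least $2^t$ leaves. If $n\ge2^t$, we obtain one by splitting leaves of the complete tree of depth $t$. $\square$

The case $k=1$ is the product minimax value. The hard case of part 1 is exactly the condition under which Hirt and Maurer [14] show that general secure computation is possible against a passive adversary who corrupts a set of $\mathcal H$.

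### 4.2 Averages of values

Lotteries over brackets enter when guarantees are not minima. Let $n=4$. A member can divide the other three into a pair and a singleton in three ways, with $P_0$ kept separate. The *average* of her three values is easy, by a uniform lottery over the three balanced brackets.

The *largest* of the three values is hard. It is at least the value for the division in which $i+1$ (modulo 4) is the singleton, and no bracket refines these divisions for all $i$. Indeed, in an unbalanced bracket some member faces a block of three, and a balanced bracket cannot pair every $i$ with $i+1$.

## 5. CONCLUSION

For a fixed number $n\ge3$ of members and bounded payoffs, we have determined which monotone, positively homogeneous functions of the partition values a master can guarantee with polylogarithmic communication.

- He can guarantee, to any constant accuracy, the values of any lottery over brackets. These can be far above the ordinary minimax values.
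- Every such guarantee that is not bracket-dominated requires $m^{\Omega(1)}$ bits at some constant accuracy.

The constants in the lower bound depend on $n$ and on the guarantee. We do not know whether the quasi-polynomial dependence on $n$ in Theorem 3 is necessary. Nor does the classification cover overlapping coalitions, in which a player shares separate random sources with several groups.
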